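# Nearly Optimal Computing Budgets for Finding Simplest Good Designs in the Ordinal Sense

Claude

*Autonomous unpublished manuscript*

## Abstract

Among $k$ simulated designs of known complexity, one often wants the $m$ simplest that rank in the top $g$, with ties in complexity settled by performance. Existing allocation rules for this task aim at identifying the whole top-$g$ set. We determine the budget that the task itself requires, up to logarithmic factors and in a local minimax sense, for unit-variance Gaussian noise and means in $[0,1]$. First, we define an explicit index $H$ for each instance and each error probability $\delta\le 1/e$. Second, we give one sequential procedure that selects correctly with probability $1-\delta$ from a budget of $H$ times logarithmic factors. Third, we prove that any procedure whose error probability is at most $\delta$ on all instances needs this budget, up to logarithmic factors, on some nearby instance. The logarithms depend only on $H/\log(1/\delta)$. Examples show that the budget can be independent of $k$ where the existing allocation needs order $k^2$, and that small-error asymptotics can underestimate it by a factor of order $\sqrt k$, up to logarithms.

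**Keywords:** Simulation-based optimization, complexity preference, computing budget allocation, ordinal optimization, local minimax optimality.

## I. Introduction

When several designs perform well, the simplest are usually the ones to implement. If a numerical performance target is available, each candidate can be compared with it, as in Jia [2] and Yan, Zhou and Chen [3]. Often no target is available, and a design is called good when it ranks among the top $g$. Jia, Zhou and Chen [1] formulated two selection problems for this setting: finding $m$ simplest good designs (an mSG), and finding the best such set (the bSG). They bounded the probability of correct selection from below through the event that the observed top $g$ are the true top $g$, and optimized that bound by the method of [4]. They noted that the selection can be correct outside this event, and left its exploitation open.

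General theories of selection do not settle how much can be saved. Large-deviations allocation [5] and fixed-confidence identification [6]–[8] concern the limit $\delta\to0$ for a fixed instance. Under a fixed budget, the optimal static rate is in general unattainable [9], [10]. Nearly sharp bounds at moderate confidence are known for identifying the entire top set [11], [12], but that task involves every design.

The present problem has three difficulties. First, a design that will never be selected still affects the ranks of those that will. Such designs must be counted, although they need not be identified. Second, the counting takes place around an unknown threshold and at several precisions at once. Third, one does not know in advance how far down the complexity order the answer lies.

The closest work on counting is by Lee and Valiant [13]. They found the optimal cost of estimating the fraction of positive coins in an infinite population, given the threshold and a gap around it. The variance term of our index is a finite-population, multiscale counterpart of their bound. Selection from a top fraction and estimation of quantiles of means are studied in [14]–[16]. We also borrow telescoping over precisions from multilevel simulation [17], lower bounds over relabelings and local classes from [11], [12], [16], a ladder of confidence levels similar to [18], and successive elimination [19]. To our knowledge, matching bounds for the problems of [1] were not previously known.

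Our contributions are as follows. We assume unit-variance Gaussian noise and means in $[0,1]$, and write $L=\log(1/\delta)\ge1$. First, we define an index $H$ for arbitrary $k$, $g$, $m$ and complexity classes. Second, we construct a procedure that finds the bSG with probability $1-\delta$ from $O(H\log^{15}(2+H/L))$ replications. Third, we show that order $H/\log^2(2+H/L)$ replications are necessary. This holds for every procedure that errs with probability at most $\delta$ on all instances and succeeds throughout a neighborhood of the given one. For the mSG problem the upper bound always applies, and the lower bound applies when complexities are distinct. Our probabilities are frequentist, whereas those of [1] are posterior probabilities.

Section II formulates the problem, Section III proves the two bounds, Section IV evaluates them on examples, and Section V concludes.

## II. Problem Formulation

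We define the optimal budget in subsection II-A and the index that characterizes it in subsection II-B. Throughout, $O(\cdot)$ and $\asymp$ hide universal constants.

### A. Definitions of the bSG and the Optimal Budget

Let $\Theta$ contain $k$ designs with known complexities $C(\theta)$ and unknown performances $J(\theta)$. Smaller is better, and ties in $J$ are broken by index. Fix $1\le m\le g<k$. The top $g$ designs are *good* and the others are *bad*. Order the good designs by complexity and then by performance. The first $m$ form the bSG, denoted $S=S(J)$. An mSG is defined in the same way, except that ties in complexity may be settled arbitrarily.

*Assumption 1:* A replication of $\theta$ returns $J(\theta)$ plus independent $N(0,1)$ noise.

Let $t$ be the largest complexity in $S$. Divide the other designs into

$$B=\{\theta\notin S:C(\theta)<t\},\quad R=\{\theta\notin S:C(\theta)=t\},\quad F=\{\theta:C(\theta)>t\}.$$

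The set $S$ is the bSG exactly when its members are good, the members of $B$ are bad, and its members of complexity $t$ beat every member of $R$. With $\min\varnothing=\infty$, put

$$a=\max_SJ,\qquad b=\min_BJ,\qquad c=\max\{J(\theta):\theta\in S,\ C(\theta)=t\}.$$

A *procedure with budget $T$* takes at most $T$ replications, chosen sequentially and possibly at random, and then returns a set or abstains. We write $n(\theta)$ for the number of replications of $\theta$. The procedure is *$\delta$-valid* if, for every $J'\in\mathbb R^k$, it returns a set other than $S(J')$ with probability at most $\delta$.

An instance $J'\in[0,1]^k$ is a *neighbor* of $J$ if it arises as follows. The values on $S\cup B$ are kept. Each other value may be changed, provided that its differences from $a$, $c$ and (if finite) $b$ are each multiplied by a number in $[1/2,2]$. The values are then permuted within $R$ and within $F$.

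The *optimal budget* $T^*(J,\delta)$ is the least $T$ for which some $\delta$-valid procedure returns $S$ with probability at least $1-\delta$ on every neighbor of $J$. That procedure may be designed with full knowledge of $J$.

### B. Definition of the Budget Index

Define the *margin* $d(\theta)$ to be $J(\theta)-a$ on $B$ and $J(\theta)-c$ on $R$. On $S$, it is $b-J(\theta)$ if $C(\theta)<t$, and $\min(b,\min_RJ)-J(\theta)$ if $C(\theta)=t$. The cost of the required pairwise comparisons is

$$H_0=L\sum_{\theta\in S\cup B\cup R}d(\theta)^{-2}. \tag{1}$$

It remains to show that $S$ is good and that $B$ is bad. These two *sides* are described by a set $I$, an *offset* $u$, and a quota $h$.

| Side | $I$ | $u(\theta)$ | $h$ |
|---|---|---|---|
| $+$ | $S$ | $J(\theta)-a$ | $g-m$ |
| $-$ | $B$ | $b-J(\theta)$ | $k-g-\lvert B\rvert$ |

Fix a side. A *resolution* is a pair $x=(x_R,x_F)$ with entries in $\{1,\frac12,\frac14,\dots\}$. Its *slack* is

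$$s=h+1-\#\{\theta\in R:u\le x_R\}-\#\{\theta\in F:u\le x_F\},$$

and it is *admissible* if $s\ge1$. For $X\in\{R,F\}$ and a scale $\Delta$, let

$$p=\#\{\theta\in X:-\Delta\le u\le x_X\},\qquad q=\#\{\theta\in X:x_X<u\le\Delta\}.$$

Define

$$\varphi(p,q,s)=(p+q)\left[\frac Ls+\min\left(1,\frac{L\min(p,q)}{s^2}\right)\right], \tag{2}$$

$$A(y)=L\sum_{\theta\in I}(y-u(\theta))^{-2},\qquad Q_X(x)=\max_\Delta\frac{\varphi(p,q,s)}{\Delta^2}. \tag{3}$$

The maximum is over powers of two with $2x_X\le\Delta\le1$, and is zero if $x_X=1$. Thus $A$ is the cost of locating the members of $I$, and $Q_X$ is the cost of counting their competitors in $X$. Put

$$H_\pm=\min_{x\text{ admissible}}\big[A(\min(x_R,x_F))+Q_R(x)+Q_F(x)\big], \tag{4}$$

with $H_-=0$ if $B=\varnothing$. The *budget index* is

$$H=H(J,L)=H_0+H_++H_-.$$

*Assumption 2:* $J\in[0,1]^k$ and $H<\infty$. Distinct performances suffice for finiteness.

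From the definitions, $H\ge L$, $H$ is nondecreasing in $L$, and $H/L$ is nonincreasing in $L$.

Neighbors are not much harder than $J$. A neighbor $J'$ preserves the signs of all offsets. So at most $g$ designs have $J'\le a$, at most $k-g$ have $J'\ge b$, and $R$ stays above $c$. Hence $S(J')=S$, and margins change by at most a factor of two.

Given an admissible resolution for $J$, halve each entry smaller than 1. The slack for $J'$ is then $s+\chi$ with $\chi\ge0$. Compare scale $\Delta$ for $J'$ with scale $\min(2\Delta,1)$ for $J$. The sum $p+q$ does not grow, and $v=\min(p,q)$ grows by at most $\chi$. Since $(v+\chi)/(s+\chi)^2\le v/s^2+1/s$, we obtain

$$H(J',L)\le8H(J,L). \tag{5}$$

## III. Main Results

Subsections III-A and III-B construct the procedure, and subsection III-C proves the lower bound. The construction uses a parameter $L\ge1$ and an integer $D\ge D_0$, where $D_0$ is a large universal constant. Put $\lambda=10DL$ and $\varepsilon_\ell=2^{-\ell}$.

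### A. Counting the Designs Below a Threshold

A *probe* of $\theta$ at level $\ell$ with exponent $\Lambda$ is the average $\bar J$ of $\lceil2\Lambda4^\ell\rceil$ fresh replications. It is *accurate* if $|\bar J-J(\theta)|\le\varepsilon_\ell$, which fails with probability at most $2e^{-\Lambda}$.

Relative to a threshold $\tau$, the probe declares $\theta$ *low* if $\bar J<\tau-\varepsilon_\ell$ and *high* if $\bar J>\tau+\varepsilon_\ell$. Otherwise $\theta$ proceeds to the next level. With accurate probes, low designs have $J<\tau$, high designs have $J>\tau$, and designs reaching level $\ell\ge1$ have $|J-\tau|\le4\varepsilon_\ell$.

Imagine taking every design of a nonempty set $W$ through levels $0,\dots,D$. Let $W_\ell^-$ contain those declared low before level $\ell$, and let $W_\ell^+$ contain those not declared high before level $\ell$. Then

$$\varnothing=W_0^-\subset\dots\subset W_{D+1}^-\subset W_{D+1}^+\subset\dots\subset W_0^+=W. \tag{6}$$

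A *layer* of level $\ell$ is the difference between one of $W_\ell^\pm$ and one of $W_{\ell+1}^\pm$. Membership in these four layers is known after level $\ell$. Algorithm 1 estimates their sizes from subsamples. Being able to approach the middle of (6) from either end is what produces $\min(p,q)$ in (2).

**Algorithm 1** (count in $W$ at threshold $\tau$)

*Step 0:* For each $z\in\{2^{-i}|W|:0\le i\le3D\}$, set $\Lambda=4D+\lambda/\lceil z\rceil$ and perform Steps 1–3. For a given $z$, each design has one probe per level, made on demand and stored.

*Step 1:* For each $\rho\in\{\min(1,2^j\lambda D^2/z):0\le j\le3D+1\}$, make one run. Sample each design of $W$ independently with probability $\rho$, and take the sample through levels $0,\dots,D$. Stop before any level that would raise the cost of the run, stored probes included, above $D^8L4^D$.

*Step 2:* For each layer of each completed level, let $\nu$ be its number of sampled members. Constrain its size $\zeta$ by $\zeta=\nu$ if $\rho=1$, and otherwise by

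$$|\nu-\rho\zeta|\le\sqrt{2\lambda\rho\zeta}+\lambda. \tag{7}$$

*Step 3:* Consider real sizes for the sets in (6) that are correctly ordered, have end values $0$ and $|W|$, and meet all constraints. Let $U_z$ be $z$ plus the largest feasible size of $W_{D+1}^+$, or $\infty$ if none is feasible.

*Step 4:* Return $U=\min(|W|,\min_zU_z)$.

Each constraint is an interval, so Step 3 is a linear program.

**Lemma 1:** The following hold on an event of probability $1-O(D^3)e^{-\lambda}$.

(a) $U\ge\#\{\theta\in W:J(\theta)\le\tau\}$.

(b) Let $V_\ell=\{\theta\in W:|J(\theta)-\tau|\le4\varepsilon_\ell\}$, and suppose $V_0=W$. Let $s\ge1$, and let $Y\subset W$ contain every design of $W$ with $J\le\tau+4\varepsilon_{D+1}$. If

$$4^\ell\varphi(|V_\ell\cap Y|,|V_\ell\setminus Y|,s)\le L4^D\quad\text{whenever }V_\ell\not\subset Y, \tag{8}$$

then $U\le|Y|+s/(5D)$.

*Proof:* Fix $z$, and regard all probes as drawn in advance. Call a design *faulty* if one of its $D+1$ probes is inaccurate. The probability of at least $j=\lceil z\rceil$ faulty designs is at most

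$$\big(2e(D+1)|W|e^{-\Lambda}/j\big)^j\le\big(2e(D+1)8^De^{-4D}\big)^je^{-\lambda}\le e^{-\lambda}.$$

Given the probes, the sets in (6) are fixed. By Bernstein's inequality, any fixed set satisfies (7) in a given run with probability at least $1-2e^{-\lambda}$.

We take the event that, for every $z$, fewer than $z$ designs are faulty and (7) holds in every run for all layers and all sets $W_\ell^+\setminus W_\ell^-$. The true sizes are then feasible in Step 3. Every nonfaulty design with $J\le\tau$ lies in $W_{D+1}^+$, which proves (a).

For (b), we may assume $W\not\subset Y$ and $|W|>s/(500D)$, since $U\le|W|$. Then (8) at level 0 gives $|W|\le4^Ds$. Hence one of the listed values of $z$ satisfies

$$s/(1000D)<z\le s/(500D).$$

Let $\ell^*\le D+1$ be the first level with $V_{\ell^*}\subset Y$. Put $Z=W_{\ell^*}^+$ and $\chi=|Y\setminus Z|$. Nonfaulty members of $Z$ lie in $Y$, so $|Z|\le|Y|-\chi+z$.

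For $\ell<\ell^*$, let $v_\ell=\min(|V_\ell\cap Y|,|V_\ell\setminus Y|)$. We have

$$|Z\setminus W_\ell^-|\le|V_\ell\cap Y|+z,\qquad|W_\ell^+\setminus Z|\le|V_\ell\setminus Y|+\chi+z.$$

Let $Z_\ell$ be whichever of $W_\ell^\pm$ differs from $Z$ in fewer designs, and let $Z_{\ell^*}=Z$. This number of designs is nonincreasing in $\ell$. So the layer between $Z_\ell$ and $Z_{\ell+1}$ has size at most $2(v_\ell+\chi+z)$.

Put $\rho_\ell=\min(1,\lambda D^2(v_\ell+z)/z^2)$, and take a listed rate $\rho\in[\rho_\ell,2\rho_\ell]$. We claim that its run completes level $\ell$. At level $j\le\ell$ it probes at most $4\rho(|V_j|+z)$ designs. This is immediate if $\rho=1$, and otherwise follows from (7) and $\lambda\le\rho z$. Since $\rho\le2\rho_j$,

$$\rho\Lambda\le\frac\lambda z+8D\rho_j=O(D^6)\left[\frac Ls+\min\left(1,\frac{Lv_j}{s^2}\right)\right].$$

If $|V_j|\ge z$, level $j$ therefore costs $O(D^6L4^D)$ by (8). If $|V_j|<z$, then $\rho z\le4\lambda D^2$, so $\rho z\Lambda=O(D^3\lambda)$ and the same bound holds. Summing over $j$ proves the claim.

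If $\zeta$ and $\zeta'$ both satisfy (7), then $|\zeta'-\zeta|\le6(\sqrt{\lambda\zeta/\rho}+\lambda/\rho)$. So this run determines the size of our layer to within

$$6\sqrt2\,(z+\sqrt{z\chi})/D+6z/D^2.$$

The size of $Z_0$ is known exactly. Over at most $D+1$ levels, the errors total at most $18z+17\sqrt{z\chi}\le\chi+91z$. Every feasible size of $Z$, and hence of $W_{D+1}^+$, is thus at most $|Y|+92z$. It follows that $U\le|Y|+93z\le|Y|+s/(5D)$. ∎

### B. Selecting a bSG

Applying Algorithm 1 to all of $\Theta$ would mix $S$, $B$, $R$ and $F$, which can inflate the variance. The next algorithm uses the complexity order to separate these unknown sets where it matters.

**Algorithm 2** (test that at most $g$ designs have $J\le\tau$)

*Step 0:* List all designs by increasing complexity.

*Step 1:* For $\ell=0,\dots,D$, do the following. Remove all designs beyond position $4^{D-\ell}$ of the list. Split the removed designs into at most two *strata*: those with the complexity of the first removed design, and the rest. Then probe the listed designs at level $\ell$ with exponent $\lambda$, and delete those declared low or high.

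*Step 2:* Add the number declared low, the number still listed, and the outputs of Algorithm 1 on all strata. Pass if the sum is less than $g+1$.

**Algorithm 3** (selection with budget $T$)

*Step 0:* For $D=D_0,D_0+1,\dots$, put $L_D=T/(D^{15}4^D)$. Abstain if $L_D<1$. Otherwise perform Steps 1 and 2 with $L=L_D$. We call this stage $D$.

*Step 1:* Bisect the grid of mesh $2^{-D}$ in $[0,1]$ using Algorithm 2, treating the point just below the grid as passed and the point just above it as failed. Let $\tau_1$ be the largest tested point that passed, or $-\infty$ if there is none. Repeat with $1-J$ and $k-g$ in place of $J$ and $g$, and call the result $1-\tau_2$.

*Step 2:* Visit the complexity classes in increasing order, and let $r$ be the number of designs still needed. To *grade* a design, probe it at levels $0,1,\dots$ until $\bar J+\varepsilon_\ell\le\tau_1$ (good) or $\bar J-\varepsilon_\ell\ge\tau_2$ (bad). In each class, alternate replications between two tasks.

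- (i) Grade every design. If fewer than $r$ are good, select those and go to the next class.
- (ii) If the class has at least $r$ designs, find its best $r$ by elimination and grade them. If all are good, select them and return the selected set with the *label* $L_D$.

All probes in Step 2 have exponent $\lambda$. Go to the next stage if this step reaches $\lambda4^D$ replications or cannot continue.

The elimination in (ii) is the usual one. At level $\ell$, with $r'$ places unfilled, probe all undecided designs. Accept $\theta$ if fewer than $r'$ others have estimates at most $\bar J(\theta)+2\varepsilon_\ell$. Reject it if at least $r'$ have estimates below $\bar J(\theta)-2\varepsilon_\ell$. With accurate probes these decisions are correct, and a design is decided once $4\varepsilon_\ell$ is smaller than its distance to the other side of the split.

*1) Budget and validity.* A stage makes $O(D)$ tests. Each test has $O(D)$ strata, and each stratum has $O(D^2)$ runs. So stage $D$ costs $O(D^{12}L_D4^D)\le T/D^2$, and all stages together cost at most $T$.

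Call a stage *regular* if every call of Algorithm 1 lies in the event of Lemma 1 and all of its $O(D4^D)$ other probes are accurate. Since $\lambda\ge L_D+9D$,

$$\Pr\{\text{stage }D\text{ is not regular}\}\le2^{-D}e^{-L_D}. \tag{9}$$

In a regular stage, Lemma 1(a) shows that at most $g$ designs have $J\le\tau_1$ and at most $k-g$ have $J\ge\tau_2$. All grades are then correct, so any returned set is the bSG. This holds for every $J\in\mathbb R^k$.

*2) Quality of the thresholds.* Now impose Assumption 2. Consider a regular stage whose parameters satisfy

$$4^D\ge K_1H(J,L)/L, \tag{10}$$

where $K_1$ is a large universal constant. Fix a side with $I\ne\varnothing$, and take a minimizing resolution $x$ in (4), with slack $s$. Put

$$y=\min(x_R,x_F,(b-a)/2),\qquad Y=I\cup\{\theta\in R:u\le x_R\}\cup\{\theta\in F:u\le x_F\}.$$

Every design with $u\le y$ lies in $Y$. Moreover $|Y|=g'+1-s$, where $g'=g$ on side $+$ and $g'=k-g$ on side $-$. Since $(b-a)/2-u\ge d/2$ on $I$, we have $A(y)\le4H$. Together with $L/y^2\le A(y)$, this gives $y\ge4\varepsilon_D$.

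We show that every tested threshold with offset $\omega\le y/2$ passes. The designs listed at level $\ell$ have $|u-\omega|\le4\varepsilon_\ell$. Those declared low, and those still listed at the end, lie in $Y$. If $\omega+4\varepsilon_\ell\le y$, every stratum formed at level $\ell$ also lies in $Y$, and its count is at most its size.

Suppose instead that $\omega+4\varepsilon_\ell>y$. Then $y<8\varepsilon_\ell$ and $|\omega|<4\varepsilon_\ell$, so all listed designs have $|u|\le8\varepsilon_\ell$. This has three consequences.

- Each listed member of $I$ contributes at least $L/(16\varepsilon_\ell)^2$ to $A(y)$.
- Each listed member of $(S\cup B)\setminus I$ has $d\le u\le8\varepsilon_\ell$.
- If a member of $S$ with complexity $t$ is listed, then each listed member of $R$ has $d\le8\varepsilon_\ell$.

The part of the list ending at its last member of $S\cup B$ therefore has length $O(4^{-\ell}H/L)\le4^{D-\ell}$. No member of $S\cup B$ is removed, so each stratum $W$ formed at this level lies within one set $X\in\{R,F\}$.

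We check (8) for $W$ and $Y\cap W$. If $V_j\not\subset Y$, then $x_X<1$ and $\omega+4\varepsilon_j>x_X$. As above, $x_X<8\varepsilon_j$ and $V_j\subset\{|u|\le\Delta\}$, where $\Delta=\min(1,8\varepsilon_j)\ge2x_X$. The left side of (8) is thus at most $64Q_X(x)\le L4^D$.

There are at most $2(D+1)$ strata. By Lemma 1(b), the sum in Algorithm 2 is at most

$$|Y|+2(D+1)\frac{s}{5D}<g'+1,$$

and the test passes.

Since $|Y|<k$, some design has offset above $y$, and so does the point just above the grid. The bisection therefore ends at a passed threshold with offset at least $y/2-\varepsilon_D\ge y/4$.

*3) Completion of the selection.* Each $\theta\in I$ lies on the correct side of its threshold, at distance at least $(y-u(\theta))/4$. Grading all of $S\cup B$ therefore costs $O(\lambda H/L)$. Elimination in class $t$ costs $O(\lambda H_0/L)$ if $R\ne\varnothing$, and ends at level 0 otherwise. Hence task (i) finishes in every class below $t$, and task (ii) finishes in class $t$. The total cost is $O(\lambda H/L)<\lambda4^D$, so the stage returns $S$.

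Finally, fix any $L\ge1$, and let $D^*$ be the least $D\ge D_0$ satisfying (10). Then $4^{D^*}=O(H/L)$. If $T\ge(D^*)^{15}4^{D^*}L$, then $L_D\ge L$ for all $D\le D^*$. As $H/L$ is nonincreasing, (10) also holds for stage $D^*$ with its own parameter $L_{D^*}$. Summing (9) over the stages with $L_D\ge L$ yields our first theorem.

**Theorem 1:** Under Assumption 1, Algorithm 3 uses at most $T$ replications. There is a universal constant $K$ such that the following hold for every $L\ge1$.

(a) For every $J\in\mathbb R^k$, it returns a wrong set with label at least $L$ with probability at most $e^{-L}$.

(b) If Assumption 2 holds and $T\ge KH\log^{15}(2+H/L)$, it returns the bSG with label at least $L$ with probability at least $1-e^{-L}$.

### C. A Lower Bound for All Procedures

We need two facts about an arbitrary procedure with budget $T$ and an event $E$ determined by its data.

**Lemma 2:** If $\Pr_J(E)>0$, then

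$$\Pr\nolimits_{J'}(E)\ge\Pr\nolimits_J(E)^2\,e^{-\mathbb E_J[V\mid E]},\qquad V=\sum_\theta n(\theta)(J'(\theta)-J(\theta))^2.$$

*Proof:* The likelihood ratios of $J'$ and of $2J-J'$ with respect to $J$ have product $e^{-V}$. Apply Jensen's inequality to each, conditionally on $E$, and multiply. This gives $\Pr_{J'}(E)\Pr_{2J-J'}(E)\ge\Pr_J(E)^2e^{-\mathbb E_J[V\mid E]}$. ∎

**Lemma 3:** Let $L\ge200$ and $s\ge1$. Consider $p$ designs with value $w$ and $q$ designs with value $w'$, all other values being fixed. Suppose that $v=\min(p,q)\ge\max(4s,16L)$ and

$$T(w-w')^2\le\gamma\,(p+q)\min(1,Lv/s^2),\qquad\gamma=10^{-4}.$$

If $\Pr(E)\ge1/2$ under every rearrangement of these $p+q$ values, then $\Pr(E)\ge e^{-L/4}$ under some assignment of $w$ and $w'$ that gives $w$ to at least $p+s$ of these designs.

*Proof:* Call a value of multiplicity $v$ *rare* and the other *common*. Form $2v$ disjoint blocks of size $\beta=\lfloor(p+q)/(2v)\rfloor\ge(p+q)/(4v)$. In a *marked* block, one uniformly chosen design has the rare value. All remaining designs have the common value.

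Let $P_\psi$ mark the blocks independently with probability $(1+\psi)/2$. Let $P_*$ be $P_0$ conditioned on exactly $v$ marks, so that $P_*(E)\ge1/2$.

The likelihood factorizes over blocks, even under sequential sampling. Under $P_0$ the marks are therefore independent given the data, with probabilities $(1+M_j)/2$, where the $M_j$ are martingales starting at zero. On the data, $dP_\psi/dP_0=\prod_j(1+\psi M_j)$. Put $\Gamma=\sum_jM_j^2$.

Let $f_0$ and $f_1$ be the densities of the final data under $P_0$, given that block $j$ is unmarked or marked. Let $n_j$ count the replications in that block. Then

$$\mathbb E_0M_j^2=\frac12\int\frac{(f_1-f_0)^2}{f_1+f_0}\le\int(\sqrt{f_1}-\sqrt{f_0})^2\le\mathrm{KL}(f_0\|f_1)\le\frac{(w-w')^2}{2\beta}\,\mathbb E_{f_0}n_j.$$

The last step uses convexity of KL over the position of the rare value. Since $\mathbb E_{f_0}n_j\le2\mathbb E_0n_j$,

$$\mathbb E_0\Gamma\le T(w-w')^2/\beta\le4\gamma v\min(1,Lv/s^2). \tag{11}$$

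A sum of independent Bernoulli variables with variance $\sigma^2$ has characteristic function bounded in modulus by $\exp(-2\sigma^2\sin^2(\xi/2))$. By Fourier inversion, each of its atoms is at most $1/\sigma$. The posterior variance of the number of marks is $(2v-\Gamma)/4$, and $P_0(v\text{ marks})\ge1/(2\sqrt v)$. Hence, at any time,

$$\frac{dP_*}{dP_0}=\frac{P_0(v\text{ marks}\mid\text{data})}{P_0(v\text{ marks})}\le6\quad\text{on }\{\Gamma\le v+1\}. \tag{12}$$

One replication changes only one $M_j$, so $\Gamma\le v+1$ when it first exceeds $v$. By (11), (12) and Doob's inequality, this happens with $P_*$-probability at most $24\gamma<1/4$. Applying (12) on the complementary event gives $P_0(E)\ge1/24$.

Take $\psi=\pm(s+\sqrt{vL})/v$, with the sign that increases the number of designs at $w$. Then $|\psi|\le1/2$. Using $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$, we get

$$\mathrm{KL}(P_0\|P_\psi)\le\psi^2\,\mathbb E_0\Gamma\le16\gamma L.$$

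Data processing gives $\log(1/P_\psi(E))\le24(16\gamma L+\log2)\le L/5$. By Hoeffding's inequality, fewer than $p+s$ designs have value $w$ with $P_\psi$-probability at most $e^{-L}$. Since $e^{-L/5}-e^{-L}\ge e^{-L/4}$, the required assignment exists. ∎

Now take a procedure as in the definition of $T^*(J,e^{-L})$, and let $E$ be the event that it returns $S$. We use only that $\Pr(E)\ge1-e^{-L}$ on neighbors, and that $\Pr(E)\le e^{-L}$ whenever the bSG is not $S$.

We may assume $L\ge200$. Otherwise, take the majority of a constant number of independent runs and use the monotonicity of $H$ and $H/L$. We may also assume $T\le H$.

*1) The term $H_0$.* Suppose $H_0\ge16T$. Some $\theta$ with finite margin has $\mathbb E_J[n(\theta)\mid E]\,d(\theta)^2\le TL/H_0\le L/16$. Moving it by $2d(\theta)$ reverses a required comparison, so $S$ is no longer the bSG. Yet Lemma 2 gives $\Pr(E)\ge\frac14e^{-L/4}>e^{-L}$. Hence $H_0<16T$.

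*2) Reduction to a count.* Fix a side with $I\ne\varnothing$. Let $x_0$ be the largest power of two in $(0,1]$ with $A(x_0)\ge16T$. We claim that there is no instance with all three of the following properties:

$$\text{it agrees with }J\text{ on }I,\qquad\Pr(E)\ge e^{-L/4},\qquad\#\{\theta\notin I:u\le x_0\}\ge h+1. \tag{13}$$

Here offsets are always measured from the original $a$ or $b$.

In such an instance, some $\theta\in I$ has $\mathbb E[n(\theta)\mid E](x_0-u(\theta))^2\le L/16$. Move it to offset $2x_0$, a distance of at most $2(x_0-u(\theta))$. At least $|I|+h$ designs now have smaller offset. Thus $\theta$ is bad on side $+$ and good on side $-$, so $S$ is not the bSG. But Lemma 2 gives $\Pr(E)\ge e^{-3L/4}$, a contradiction.

In particular $x_0<1$, since otherwise $J$ itself satisfies (13). Therefore

$$L/x_0^2\le A(x_0)\le4A(2x_0)<64T. \tag{14}$$

For the same reason, $(x_0,x_0)$ is admissible. We will construct an instance satisfying (13) whenever $H_\pm$ is too large.

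*3) Rounding.* Let $\eta<x_0$ be the largest power of two not exceeding $\sqrt{L/(64T)}$. Around each finite $\alpha\in\{a,b,c\}$, partition $[0,1]$ into the central interval $|J-\alpha|\le\eta$ and the one-sided shells $2^i\eta<|J-\alpha|\le2^{i+1}\eta$, $i\ge0$. Choose $N=O(\log(2+H/L))$ that bounds both the number of cells in the common refinement and $1+2\log_2(1/x_0)$.

Separately in $R$ and in $F$, replace all values in each cell by one of those values. Call the result $J^\flat$. It takes at most $N$ values on each of $R$ and $F$. At resolutions with entries at least $x_0$, it has the same $s$, $p$ and $q$ as $J$.

Rounding only the cells outside the central intervals produces a neighbor. So every *relabeling* of $J^\flat$, meaning a permutation within $R$ and within $F$, is within $2\eta$ of a neighbor in every coordinate.

*4) Locating a hard scale.* Put $\kappa=\kappa_0N^2$ for a large universal constant $\kappa_0$, and suppose that

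$$H_\pm\ge(2\kappa+64)T. \tag{15}$$

Start from $x=(x_0,x_0)$. By (4), (14) and (15), there are $X$ and $\Delta\ge2x_X$ with

$$\varphi(p,q,s)\ge\kappa T\Delta^2. \tag{16}$$

If $q\ge s$, stop. Otherwise call these $q$ designs a *group*, replace $x_X$ by $\Delta$, and repeat. The new resolution has slack $s-q\ge1$, and $A$ does not increase, so (16) is available again. Each repetition at least doubles an entry of $x$. The process therefore stops within $N$ steps.

At a nonfinal step, $\varphi\le2pL/s+2L$, and $L\le16T\Delta^2$ by (14). Hence

$$pL/s\ge\kappa T\Delta^2/4\qquad\text{and}\qquad p\ge s. \tag{17}$$

At every step, at least $p/2$ designs of $X$ have offsets in $[-\Delta,x_0]$. This is clear at the first step involving $X$. At later steps, the designs of $X$ with $x_0<u\le x_X$ are fewer than the slack at that first step. By (17), that slack is at most the number of designs of $X$ with offsets in $[-\Delta,x_0]$. Consequently some *target value* of $J^\flat$, with offset in $[-\Delta,x_0]$, occurs at least $p/(2N)$ times in $X$.

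At the final step we distinguish three cases.

- *Case 1:* $pL/s\ge\kappa T\Delta^2/(64N)$. Here we make any $s$ of the $q$ designs one more group.
- *Case 2:* Case 1 fails, and $qL/s\ge\kappa T\Delta^2/(64N)$.
- *Case 3:* Neither inequality holds.

*5) Moving the groups.* Obtain $J^\sharp$ from $J^\flat$ by moving each group to the target value of its step. We show that $\Pr(E)\ge1/2$ under every relabeling $J''$ of $J^\sharp$. We may assume $\Pr_{J''}(E^c)>0$.

For each group, choose uniformly as many designs as the group contains, from those in its set $X$ that have its target value under $J''$. Make the choices disjoint, and restore the group's values on the chosen designs. The result is a relabeling of $J^\flat$.

A given design is chosen for a given group with probability at most $2Ns/p$, and then moves by at most $2\Delta$. By (17) and the inequality of Case 1, the average of $\mathbb E_{J''}[V\mid E^c]$ over the choices is at most

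$$\sum_{\text{groups}}\frac{8NT\Delta^2s}{p}\le\frac{(32+512)N^2L}{\kappa}\le\frac L8.$$

Fix a choice meeting this bound, and pass to the neighbor within $2\eta$ of it. Between $J''$ and that neighbor, $\mathbb E_{J''}[V\mid E^c]\le L/4+8T\eta^2<L/2$. Lemma 2, applied to $E^c$, gives

$$e^{-L}\ge\Pr\nolimits_{J''}(E^c)^2e^{-L/2}.$$

Thus $\Pr_{J''}(E)\ge1-e^{-L/4}\ge1/2$.

*6) Using up the slack.* Let $p,q,s,\Delta$ refer to the final step. After the nonfinal groups have moved, $h+1-s$ designs of $R\cup F$ have offset at most $x_0$. We need $s$ more.

In Case 1, $J^\sharp$ already satisfies (13).

In Case 2, take the $s$ of the $q$ designs with the smallest $\mathbb E_{J^\sharp}[n(\theta)\mid E]$, and move them to offset zero. Then $\mathbb E_{J^\sharp}[V\mid E]\le T\Delta^2s/q\le L/8$. Lemma 2 gives $\Pr(E)\ge\frac14e^{-L/8}\ge e^{-L/4}$, so (13) holds.

In Case 3, put $v=\min(p,q)$. Since $(p+q)L/s<\kappa T\Delta^2/(32N)$, inequality (16) gives

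$$(p+q)\min(1,Lv/s^2)\ge\kappa T\Delta^2/2,\qquad\min(1,Lv/s^2)\ge16NL/s.$$

Hence $s\ge16NL$ and $v\ge16Ns$. Let $w$ be the target value, and let $w'$ be the most frequent value among the $q$ designs. Their multiplicities in $X$ under $J^\sharp$ satisfy $p'\ge p/(2N)$ and $q'\ge q/N$. So $v'=\min(p',q')\ge8s\ge16L$. As $|w-w'|\le2\Delta$,

$$(p'+q')\min(1,Lv'/s^2)\ge\frac{\kappa T\Delta^2}{8N^2}\ge\frac{\kappa_0}{32}\,T(w-w')^2.$$

Part 5 supplies the remaining hypothesis of Lemma 3, which yields an instance satisfying (13).

Every case is contradictory, so (15) fails on both sides. With part 1, this gives $H=O(N^2T)$.

Conversely, Algorithm 3 is $\delta$-valid if it abstains whenever its label is below $L$. By (5), Theorem 1 applies to all neighbors at once. We have proved our main theorem.

**Theorem 2:** There is a universal constant $K$ such that, under Assumptions 1 and 2, for all $1\le m\le g<k$, all complexities, and all $\delta=e^{-L}\le1/e$,

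$$\frac{H}{K\log^2(2+H/L)}\ \le\ T^*(J,\delta)\ \le\ KH\log^{15}(2+H/L).$$

Algorithm 3 attains the upper bound without knowledge of $J$.

## IV. Examples

We evaluate the index on two families. In both, complexities are distinct, so $R=\varnothing$ and the mSG and bSG problems coincide.

### A. Evenly Spaced Performance

Let the design of rank $i$ have performance $i/k$. This is the neutral profile of [1], extended to $k$ designs and rescaled. Put $\mu=(g+\frac12)/k$. For every complexity order,

$$H\asymp L\sum_{\theta\in S\cup B}(J(\theta)-\mu)^{-2}. \tag{18}$$

For the upper bound, note that $d(\theta)\ge|J(\theta)-\mu|$. On side $+$, take $x_R=1$ and $x_F\in((\mu-a)/4,(\mu-a)/2]$. Then $A(x_F)$ is at most 16 times the right side of (18). Also $s\ge kx_F$ and $p+q\le6k\Delta$, so $Q_F=O(L/x_F^2)=O(A(x_F))$.

For the lower bound, the design of rank $g+1$ lies in $B$ or in $F$. In the first case, $d(\theta)\le2(\mu-J(\theta))$ on $S$. In the second, every admissible resolution has $x_F-u(\theta)\le2(\mu-J(\theta))$ on $S$. Side $-$ is symmetric for both bounds.

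*Remark 1.* The right side of (18) is the usual cost of comparing each design in $S\cup B$ with a known target $\mu$. For this profile, not knowing the target costs at most logarithmic factors.

*Remark 2.* Let $g=\lfloor k/2\rfloor$ and $m\le k/4$. When simpler is better, $H\asymp mL$, so the optimal budget is bounded independently of $k$. When simpler is worse, $H\asymp k^2L$. This quantifies the contrast observed in [1, Remark 5]. Algorithm 3 need not be told which case holds.

*Remark 3.* In the first case of Remark 2, the proportions of [1, Theorem 1], evaluated at the true means, give the best design $O(T/k^2)$ replications. Raising its mean by 2 and applying Lemma 2 shows that a $\delta$-valid procedure with these static proportions needs $T$ of order at least $k^2L$. Optimizing the top-$g$ bound can therefore be arbitrarily far from optimizing the selection itself.

### B. Clustered Performance

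Let $k=2g$, $m=1$ and $1\le s\le g/2$. The simplest design and $g-s$ others have performance 0. The rest have performance $\Delta_0\le1$, a power of two. Here $B=\varnothing$, and a resolution is admissible exactly when $x_F<\Delta_0$, with slack $s$. Hence

$$H\asymp\frac1{\Delta_0^2}\left[\frac{kL}s+\min\left(k,\frac{k^2L}{s^2}\right)\right]. \tag{19}$$

*Remark 4.* For $s\asymp\sqrt k$, (19) becomes $H\asymp(k+\sqrt k\,L)/\Delta_0^2$. The index barely changes as $L$ ranges from 1 to $\sqrt k$. Extrapolating its slope at $\delta\to0$ underestimates it at fixed confidence by a factor of order $\sqrt k$.

*Remark 5.* If every performance below $\Delta_0/2$ were known to be good, $O(L/\Delta_0^2)$ replications of the simplest design would suffice. In contrast with Remark 1, ordinal goodness can thus be polynomially more expensive than cardinal goodness.

## V. Conclusion

For unit-variance Gaussian noise and means in $[0,1]$, we have characterized the local minimax budget for finding the best $m$ simplest good designs, up to logarithmic factors, at every error level $\delta\le1/e$. The budget pays for comparing the simple designs individually and for counting their competitors. One procedure attains it on every instance with finite index.

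Three questions remain. The constants and logarithmic factors of Algorithm 3 are large, so it establishes attainability rather than a practical allocation rule. Theorem 1 uses only sub-Gaussian tails, but the lower bound does not cover unequal variances. Finally, when complexities are tied and any mSG is acceptable, the freedom to choose among answers may reduce the budget further, and for that case we prove only the upper bound.
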